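\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{When Adaptive Variants of Optimal Feedback Policies\\ Are Near-Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of combining optimal feedback policies with online learning is studied for deterministic, continuous-time nonlinear systems with a measured state.
The unknown parameter lies in a compact set and enters the dynamics analytically, not necessarily linearly.
Each model has a continuously differentiable, radially unbounded value function and a locally Lipschitz optimal policy.
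An optimistic switching law is shown to drive the state to the target from every initial condition, without excitation, matching, or growth conditions.
Its total infinite-horizon cost is within any prescribed margin of the known-parameter optimum whenever a local condition on pairs of models holds.
If optimal actions are unique and large inputs are excluded or sufficiently penalized, this condition is also necessary for any deterministic causal controller to have such a guarantee.
The condition is automatic when the dynamics are analytic in the state.
For analytic control-affine problems with quadratic input cost the law never probes, and if the parameter enters linearly a variant tolerates small disturbances over a finite horizon.
Examples show that analyticity, in the state or in the parameter, cannot be replaced by infinite differentiability.
\end{abstract}

\section{Introduction}

An optimal feedback policy is computed for a model and then deployed on a system that differs from it.
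When the difference is parametric, one can compute a policy for every parameter value offline and choose among these policies online.
\citet{LS22} proposed two learning laws for this purpose.
Their main theorem asserts convergence to the state of zero cost when the uncertainty enters linearly.
Their simulations suggest that the closed-loop cost can also be close to optimal, and they leave the analysis of this cost open.

Much more is known about convergence than about cost.
Classical global results require matching or growth conditions \citep{PBPJ91}, which \citet{LS21,LS23} aim to avoid by adjusting the learning rate.
The strongest general result we know of is that of \citet{KKK18}, who build on \citet{KK16}.
Their event-triggered least-squares scheme regulates linearly parameterized systems globally, without excitation, and changes its estimate at most once per parameter.
Available performance guarantees include regret bounds for noisy systems with matched uncertainty \citep{BTS21}, convergence of a policy to a neighborhood of the optimal one \citep{KWD13}, and bounds on the cumulative tracking error that involve the initial parameter error \citep{K26}.
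None of these makes the total cost, including the learning transient, arbitrarily close to the optimum.
One obstacle is that a wrong model can explain perfectly the data generated by its own policy \citep{BV79,P86}.
Section~\ref{sec:examples} gives a planar linear example in which, for this reason, the laws of \citet{LS22} and \citet{KKK18} exceed the optimal cost by an arbitrarily large factor, whatever their gains.

Several ingredients of our approach are established.
Favoring the model with the lowest optimal cost is due to \citet{KB82}, and \citet{WV13} combine such optimism with elimination in deterministic episodic problems.
Selecting among the models consistent with the data is the basis of \citet{KKK18} and \citet{HLDY21}.
Distinguishing analytic systems by analytic continuation and chain conditions goes back to \citet{S79} and \citet{S02}.

\paragraph{Contributions.}
We propose a learning algorithm that switches when the measured Bellman residual of some remaining model exhausts a budget.
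Under Assumptions~\ref{as:F} and~\ref{as:V}, which ask for analytic dependence on a parameter in a compact set and for differentiable, radially unbounded value functions, we prove the following.
\begin{enumerate}
\item The state converges to the target with finite cost. Under a local condition (S) on pairs of models, the cost exceeds the known-parameter optimum by at most a margin $\beta>0$ chosen by the designer (Theorem~\ref{thm:main}).
\item If optimal actions are unique and a coercivity condition holds, (S) is necessary and sufficient for such a guarantee among all deterministic causal controllers (Theorem~\ref{thm:nec}).
\item Condition (S) holds whenever the dynamics are analytic in the state. For a class that includes analytic control-affine problems with quadratic input cost, the algorithm is pure certainty equivalence, with no probing input (Theorem~\ref{thm:analytic}).
\item For linearly parameterized problems in that class, the guarantee survives small disturbances over a finite horizon, with a quantitative bound on their size (Theorem~\ref{thm:robust}).
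\end{enumerate}

\paragraph{Scope.}
The systems are time-invariant and their state is measured.
Measurements and dynamics are exact except in Section~\ref{sec:dist}, and the state derivative is never used.
The algorithm switches finitely many times and requires global optimization over the remaining parameters.
It is thus a different law from the differential equations of \citet{LS22}, and we make no claim about its computational cost.

\paragraph{Notation.}
The true parameter is $\theta$, its estimate is $\hat\theta$, and $\vartheta,\vartheta'$ denote candidate values, also called models.
The target state is $x_d$ and $|\cdot|$ is the Euclidean norm.
Analytic means real analytic.
The letters $c,C$ denote positive constants that may change from line to line.

\section{Optimal Control Review}

Consider the problem of steering the state to $x_d$ while minimizing
\begin{equation}\label{eq:ocp}
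J=\int_0^\infty \ell(x,u)\,dt,\qquad \dot x=F_\theta(x,u),\quad x(0)=x_0 .
\end{equation}
Here $x\in\mathbb R^n$, the input takes values in a closed set $U\subseteq\mathbb R^m$, and $\theta$ lies in a known compact set $\Theta\subset\mathbb R^p$.
The stage cost $\ell\ge0$ is locally Lipschitz.
Inputs are measurable and locally bounded.
A \emph{trajectory of model $\vartheta$} is a pair $(x,u)$ that solves $\dot x=F_\vartheta(x,u)$.
We set $J=\infty$ unless $x$ exists for all time and tends to $x_d$.

\begin{assumption}\label{as:F}
For an open set $O\supset\Theta$, the map $F$ is locally Lipschitz on $\mathbb R^n\times\mathbb R^m\times O$, and $\vartheta\mapsto F_\vartheta(x,u)$ is analytic on $O$ for each $(x,u)$.
\end{assumption}

\begin{assumption}\label{as:V}
There are value functions $V_\vartheta(x)\ge0$ and policies $\pi_\vartheta(x)\in U$, $\vartheta\in\Theta$, that satisfy the Hamilton--Jacobi--Bellman (HJB) equation
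\begin{equation}\label{eq:hjb}
A_\vartheta(x,u)\triangleq\ell(x,u)+\nabla_xV_\vartheta(x)^\top F_\vartheta(x,u)\ge0\quad(u\in U),\qquad A_\vartheta(x,\pi_\vartheta(x))=0 .
\end{equation}
As functions of $(x,\vartheta)$, $V$ and $\nabla_xV$ are continuous and $\pi$ is locally Lipschitz.
Moreover $V_\vartheta(x_d)=0$, $\ell(x,\pi_\vartheta(x))>0$ for $x\ne x_d$, and $\min_{\vartheta\in\Theta}V_\vartheta(x)\to\infty$ as $|x|\to\infty$.
\end{assumption}

\begin{remark}
Assumption~\ref{as:F} includes the linear parameterization
\begin{equation}\label{eq:linear}
F_\theta(x,u)=f(x,u)-\Delta(x,u)^\top\theta ,
\end{equation}
which \citet{LS22} treat with $\Delta$ independent of $u$.
Assumption~\ref{as:V} is their hypothesis on the policies, with slightly less smoothness.
We state explicitly two things they use informally: the parameter range is bounded, and a bounded value implies a bounded state.
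We do not need $\Theta$ to be convex.
\end{remark}

The \emph{regret} is $J-V_\theta(x_0)$, the excess over the cost achievable when $\theta$ is known.
For lower bounds we allow a very large class of controllers.
A \emph{causal controller} assigns to each $x_0$ and $\theta$ a trajectory of model $\theta$ from $x_0$, subject to one rule: if the trajectory assigned to $\theta$ is also a trajectory of $\theta'$ on $[0,t]$, then the trajectories assigned to $\theta$ and $\theta'$ agree on $[0,t]$.
Every deterministic controller that observes only the state and has unique closed-loop solutions obeys this rule.

\section{Theory}
\subsection{Preliminaries}

We first record the convergence argument used throughout.

\begin{proposition}\label{prop:conv}
Let $(x,u)$ be a trajectory of some model on $[t_0,\infty)$ with $u(t)\in\{\pi_\vartheta(x(t)):\vartheta\in\Theta\}$.
If $x$ is bounded and $\int_{t_0}^\infty\ell\,dt<\infty$, then $x\to x_d$.
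\end{proposition}
\begin{proof}
The function $\underline\ell(x)=\min_\vartheta\ell(x,\pi_\vartheta(x))$ is continuous and positive for $x\neq x_d$.
Since $x$, $u$, and $\dot x$ are bounded, $\underline\ell(x(t))$ is uniformly continuous.
It is integrable, so it tends to zero by Barbalat's lemma.
As $x$ is bounded, $x\to x_d$.
\end{proof}

\begin{definition}[Bellman Residual]
The \emph{residual} of model $\vartheta$ along measured signals $(x,u)$ is
\[
R_\vartheta(s,t)\triangleq\int_s^t\ell(x,u)\,d\tau+V_\vartheta(x(t))-V_\vartheta(x(s)).
\]
\end{definition}

If $(x,u)$ is a trajectory of $\vartheta$, then $R_\vartheta(s,t)=\int_s^tA_\vartheta\,d\tau$, which is nonnegative and nondecreasing in $t$.
In particular, the regret is at least $R_\theta(0,t)$ for every $t$, and equals $\lim_{t\to\infty}R_\theta(0,t)$ when $x\to x_d$.

The \emph{nominal trajectory} $(\bar x,\bar u)$ of $\hat\theta$ from $\xi$ is the trajectory of model $\hat\theta$ with $\bar x(0)=\xi$ and $\bar u=\pi_{\hat\theta}(\bar x)$.
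Along it $R_{\hat\theta}=0$, so it is bounded, converges to $x_d$ by Proposition~\ref{prop:conv}, and costs $V_{\hat\theta}(\xi)$.
The residual of any other model $\vartheta$ along it is
\begin{equation}\label{eq:gap}
\bar R(t)=(V_\vartheta-V_{\hat\theta})(\bar x(t))-(V_\vartheta-V_{\hat\theta})(\xi),
\qquad \lim_{t\to\infty}\bar R(t)=V_{\hat\theta}(\xi)-V_\vartheta(\xi).
\end{equation}

\begin{definition}[Consistent Set]
For a tolerance $\delta\ge0$,
\begin{equation}\label{eq:set}
\Theta(t)\triangleq\Big\{\vartheta\in\Theta:\ \Big|x(s)-x_0-\int_0^sF_\vartheta(x,u)\,d\tau\Big|\le\delta\ \text{ for all } s\le t\Big\}.
\end{equation}
\end{definition}

We take $\delta=0$ except in Section~\ref{sec:dist}.
Then $\Theta(t)$ consists of the models of which the data are a trajectory.
It is compact, contains $\theta$, and decreases with $t$.

\begin{lemma}\label{lem:chain}
Along any trajectory of model $\theta$, and for any times $t_0\le t_1\le\cdots$, the sets $\Theta(t_k)$ are eventually constant.
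\end{lemma}
\begin{proof}
Otherwise, after passing to a subsequence, there are $\vartheta_k\in\Theta(t_k)\setminus\Theta(t_{k+1})$ for all $k$.
On $[0,t_{k+1}]$ the equality $F_{\vartheta_j}(x,u)=F_\theta(x,u)$ holds almost everywhere for each $j>k$, and fails on a set of positive measure for $j=k$.
Hence there is a time $s$ for which the analytic function
\[
h_k(\vartheta)=|F_\vartheta(x(s),u(s))-F_\theta(x(s),u(s))|^2
\]
satisfies $h_k(\vartheta_k)\neq0$ and $h_k(\vartheta_j)=0$ for all $j>k$.
By compactness, some closed ball in $O$ contains infinitely many $\vartheta_k$.
By Frisch's theorem (see the Appendix) there is an $N$ such that, on this ball, every $h_k$ is a combination of $h_0,\dots,h_N$ with analytic coefficients.
Taking $k>N$ with $\vartheta_k$ in the ball gives $h_k(\vartheta_k)=0$, a contradiction.
\end{proof}

\begin{definition}[Separability]
An \emph{$\epsilon$-experiment} for $(\vartheta,\vartheta')$ at $\xi$ is a trajectory $(z,v)$ of $\vartheta$ on a compact interval that starts at $\xi$, satisfies $|z-\xi|\le\epsilon$ and $\int\ell(z,v)\,dt\le\epsilon$, and is not a trajectory of $\vartheta'$.
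The pair is \emph{separable at $\xi$} if an $\epsilon$-experiment exists for every $\epsilon>0$.
\end{definition}

The condition that governs near-optimality is the following.
\begin{quote}
\textbf{(S)} Whenever $V_\vartheta(\xi)<V_{\vartheta'}(\xi)$ and $A_{\vartheta'}(\xi,\pi_\vartheta(\xi))>0$, the pair $(\vartheta,\vartheta')$ is separable at $\xi$.
\end{quote}
In words, if the model with the lower value recommends an action that is wrong for the other model, then an arbitrarily cheap experiment tells them apart.
Condition (S) does not require the parameter to be identifiable.

\subsection{Optimistic Learning}

Fix a margin $\beta>0$ and let $\sigma(t)=(1+t)/(2+t)$, so that $\frac12\le\sigma<1$ and $\dot\sigma>0$.
The algorithm works in rounds $k=0,1,\dots$ that start at times $t_k$, with $t_0=0$.
Round $k$ uses the set $\Theta_k=\Theta(t_k)$ and the budget
\[
b_k=2^{-\nu_k-2}\beta,\qquad \nu_k=\#\{j<k:\ \Theta_{j+1}\ne\Theta_j\}.
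\]
All choices below are made by fixed rules, so the algorithm is a causal controller.
\begin{enumerate}
\item \emph{Select.} Let $\hat\theta_k$ minimize $V_\vartheta(x(t_k))$ over $\vartheta\in\Theta_k$.
\item \emph{Control.} Apply $u=\pi_{\hat\theta_k}(x)$ until the first time $s_k$, if there is one, at which
\begin{equation}\label{eq:trigger}
\max_{\vartheta\in\Theta_k}R_\vartheta(t_k,s_k)=b_k\,\sigma(s_k-t_k).
\end{equation}
Let $\vartheta_k$ be a maximizer.
\item \emph{Probe if nothing was learned.} If $\Theta(s_k)\ne\Theta_k$, or if $(\hat\theta_k,\vartheta_k)$ is not separable at $x(s_k)$, set $t_{k+1}=s_k$.
Otherwise choose $\epsilon>0$ such that
\begin{equation}\label{eq:eps}
\epsilon+|V_\vartheta(z)-V_\vartheta(x(s_k))|<b_k\quad\text{for all }\vartheta\in\Theta,\ |z-x(s_k)|\le\epsilon ,
\end{equation}
and apply the input of an $\epsilon$-experiment for this pair.
The round ends, at time $t_{k+1}$, when that input ends or when $\max_{\vartheta\in\Theta_k}R_\vartheta(s_k,t)$ reaches $b_k$, whichever occurs first.
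\end{enumerate}

Our first main result is the following.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:F} and~\ref{as:V} hold, and let $\beta>0$, $x_0\in\mathbb R^n$, and $\theta\in\Theta$ be arbitrary.
\begin{enumerate}
\item[(a)] The algorithm has finitely many rounds, $x\to x_d$, and $J<\infty$.
\item[(b)] If (S) holds, then
\begin{equation}\label{eq:main}
\int_0^t\ell(x,u)\,d\tau+V_\theta(x(t))\le V_\theta(x_0)+\beta\qquad\text{for all }t\ge0 .
\end{equation}
In particular $J\le V_\theta(x_0)+\beta$.
If in addition $F$ has the form \eqref{eq:linear}, the estimate changes at most $p$ times.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\theta\in\Theta_k$, the stopping rules in steps 2 and 3 give
\begin{equation}\label{eq:round}
R_\theta(t_k,t)\le2b_k\quad\text{throughout round }k.
\end{equation}
Thus $V_\theta(x)$, and with it $x$, is bounded during each round, and no solution escapes within a round.

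Next, every probe shrinks the consistent set.
Indeed, suppose that $\hat\theta_k\in\Theta_{k+1}$.
By uniqueness of solutions the state then follows the planned experiment, and \eqref{eq:eps} keeps all residuals below $b_k$.
The experiment therefore runs to its end.
It is not a trajectory of $\vartheta_k$, so $\vartheta_k\notin\Theta_{k+1}$.

(a) Suppose there are infinitely many rounds.
By Lemma~\ref{lem:chain} there is a $k_0$ with $\Theta_k=\Theta_{k_0}$ for all $k\ge k_0$.
These rounds have no probes and share one budget $b$.
In each of them $\hat\theta_k$ remains consistent, so $R_{\hat\theta_k}(t_k,t)=0$.
With $W=\min_{\vartheta\in\Theta_{k_0}}V_\vartheta$, step 1 gives
\[
W(x(t))+\int_{t_k}^t\ell\,d\tau\le V_{\hat\theta_k}(x(t))+\int_{t_k}^t\ell\,d\tau=W(x(t_k)),\qquad t\in[t_k,t_{k+1}].
\]
Summing over rounds shows that $x$ and the accumulated cost are bounded.
The residuals are then Lipschitz in time with a common constant.
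Some residual must rise from $0$ to at least $b/2$ in each round, so $t_k\to\infty$.
Proposition~\ref{prop:conv} yields $x\to x_d$.
But then, for large $k$, all $\vartheta$, and all $t\ge t_k$,
\[
R_\vartheta(t_k,t)\le\int_{t_k}^\infty\ell\,d\tau+V_\vartheta(x(t))<b/2,
\]
so round $k$ never ends.
This contradiction shows that there is a last round.
Probes have finite duration, so step 2 of that round lasts forever.
By \eqref{eq:round} the state and the cost are bounded, and Proposition~\ref{prop:conv} gives $x\to x_d$.

(b) We show that every completed round shrinks the consistent set.
This is clear if $\Theta(s_k)\neq\Theta_k$, so suppose $\Theta(s_k)=\Theta_k$ and put $\xi=x(s_k)$.
On $[t_k,s_k]$ the data are a nominal trajectory of $\hat\theta_k$ and also a trajectory of $\vartheta_k$.
By \eqref{eq:gap}, \eqref{eq:trigger}, and step 1,
\[
(V_{\vartheta_k}-V_{\hat\theta_k})(\xi)=(V_{\vartheta_k}-V_{\hat\theta_k})(x(t_k))+R_{\vartheta_k}(t_k,s_k)>0 .
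\]
Moreover, $R_{\vartheta_k}(t_k,t)-b_k\sigma(t-t_k)$ is negative for $t<s_k$ and zero at $s_k$.
Its left derivative at $s_k$ is therefore nonnegative, that is,
\[
A_{\vartheta_k}(\xi,\pi_{\hat\theta_k}(\xi))\ge b_k\,\dot\sigma(s_k-t_k)>0 .
\]
By (S) the pair is separable at $\xi$, so a probe is applied and the set shrinks.

It follows that $\nu_k=k$.
Adding \eqref{eq:round} over rounds gives $R_\theta(0,t)\le\sum_k2^{-k-1}\beta=\beta$, which is \eqref{eq:main}.
Under \eqref{eq:linear} we have $\Theta(t)=\Theta\cap(\theta+\mathcal N(t))$, where $\mathcal N(t)$ is the subspace of $v\in\mathbb R^p$ with $\Delta^\top v=0$ almost everywhere on $[0,t]$.
Each completed round lowers $\dim\mathcal N$, so there are at most $p$ of them.
\end{proof}

For $x_0\ne x_d$ and any $\varepsilon>0$, the choice $\beta=\varepsilon\min_\vartheta V_\vartheta(x_0)$ turns \eqref{eq:main} into $J\le(1+\varepsilon)V_\theta(x_0)$.
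The same factor bounds the overshoot of the true value function.
The idea behind the trigger is that the true regret is one of the monitored residuals, so it cannot exceed the budget even though $\theta$ is unknown.
Condition (S) ensures that each budget spent eliminates a model.

We now show that (S) is exactly what is needed, under one more assumption.
It holds, for example, for control-affine dynamics with $U=\mathbb R^m$ and a positive definite quadratic input cost.

\begin{assumption}\label{as:unique}
For each $x$ and $\vartheta$, $\pi_\vartheta(x)$ is the only zero of $A_\vartheta(x,\cdot)$ in $U$.
Either $U$ is compact, or for each $\vartheta$ we have $\ell(x,u)/(1+|F_\vartheta(x,u)|)\to\infty$ as $|u|\to\infty$ in $U$, uniformly for bounded $x$.
\end{assumption}

\begin{theorem}\label{thm:nec}
Under Assumptions~\ref{as:F}--\ref{as:unique}, the following are equivalent.
\begin{enumerate}
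\item[(i)] For all $x_0$ and $\beta>0$, some causal controller has regret at most $\beta$ for every $\theta\in\Theta$.
\item[(ii)] Statement (i) holds with $\Theta$ replaced by each of its two-element subsets.
\item[(iii)] Condition (S) holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} shows that (iii) implies (i), which clearly implies (ii).
Suppose (S) fails at $\xi$ for $(\vartheta,\vartheta')$.
Then there is no $\epsilon$-experiment at $\xi$ for any sufficiently small $\epsilon$.
We claim that, for some such $\epsilon$ and some $c>0$,
\begin{equation}\label{eq:conflict}
A_\vartheta(x,u)+A_{\vartheta'}(x,u)\ge c\,\big(1+\ell(x,u)+|F_\vartheta(x,u)|\big)\qquad\text{for }|x-\xi|\le\epsilon,\ u\in U .
\end{equation}
For $|x-\xi|\le1$ and large $|u|$, coercivity gives $A_\vartheta\ge\ell-C|F_\vartheta|\ge\frac14(1+\ell+|F_\vartheta|)$.
The remaining inputs lie in a compact subset of $U$.
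On that set the left side of \eqref{eq:conflict} is positive at $x=\xi$, because $A_\vartheta(\xi,\cdot)$ vanishes only at $\pi_\vartheta(\xi)$, where $A_{\vartheta'}(\xi,\cdot)$ is positive.
Continuity and compactness give \eqref{eq:conflict}.

Run any causal controller on model $\vartheta$ from $\xi$.
We may assume the trajectory exists for all time, since otherwise the regret is infinite.
Define $\tau$ by $\int_0^\tau(1+\ell+|F_\vartheta|)\,dt=\epsilon$.
On $[0,\tau]$ the trajectory stays within $\epsilon$ of $\xi$ and costs at most $\epsilon$.
It is not an $\epsilon$-experiment, so it is also a trajectory of $\vartheta'$.
By causality the controller produces it on model $\vartheta'$ as well.
Integrating \eqref{eq:conflict} gives $R_\vartheta(0,\tau)+R_{\vartheta'}(0,\tau)\ge c\epsilon$.
The regret is thus at least $c\epsilon/2$ for one of the two models, whatever the controller, and (ii) fails.
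\end{proof}

Under these assumptions, therefore, the algorithm is near-optimal from every initial state whenever any causal controller can be.

\subsection{Learning without Probing}

For analytic dynamics there is no need to verify (S), and often no need for step 3.

\begin{definition}[Regular Problem]
Problem \eqref{eq:ocp} is \emph{regular} if $F$ is jointly analytic in $(x,u,\vartheta)$ and one of the following holds.
\begin{enumerate}
\item[(R1)] The policy $\pi_\vartheta(x)$ extends to a jointly analytic function for $x\in\mathbb R^n$ and $\vartheta$ near $\Theta$.
\item[(R2)] $U=\mathbb R^m$, $F_\vartheta=a_\vartheta(x)+B_\vartheta(x)u$, and $\ell=q(x)+u^\top Qu$ with $q$ analytic and $Q=Q^\top\succ0$.
\end{enumerate}
\end{definition}

Case (R2) does not require analytic value functions or policies.
For instance, $\dot x=u$ with $\ell=x^4+u^2$ has $V=\frac23|x|^3$ and $\pi=-x|x|$.
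The next lemma, proved in the Appendix, says that two models that nearly agree on a short piece of a nominal trajectory continue to do so.

\begin{lemma}[Continuation]\label{lem:cont}
Let the problem be regular and let $K\subset\mathbb R^n$ be compact.
There are constants $C,d\ge1$ such that the following holds for all $\hat\theta,\vartheta\in\Theta$ and $\xi\in K$.
If $(\bar x,\bar u)$ is the nominal trajectory of $\hat\theta$ from $\xi$ and $g=F_\vartheta(\bar x,\bar u)-F_{\hat\theta}(\bar x,\bar u)$, then
\[
|g(t)|\le Ce^{Ct}\,\tau^{-d}\max_{0\le s\le\tau}\Big|\int_0^sg\Big|\qquad\text{for all }t\ge0,\ 0<\tau\le1/C .
\]
\end{lemma}

\begin{theorem}\label{thm:analytic}
Let Assumptions~\ref{as:F} and~\ref{as:V} hold.
\begin{enumerate}
\item[(a)] If $F_\vartheta(\cdot,u)$ is analytic for all $u\in U$ and $\vartheta\in\Theta$, then (S) holds, and hence so does \eqref{eq:main}.
\item[(b)] If the problem is regular, then in addition the algorithm never probes, so that $u=\pi_{\hat\theta_k}(x)$ throughout every round $k$.
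\end{enumerate}
\end{theorem}

\begin{proof}
(a) We use the classical continuation argument for analytic systems \citep[cf.][]{S79}.
Suppose $(\vartheta,\vartheta')$ is not separable at $\xi$, and fix $u_1,\dots,u_r,v\in U$.
Let $\Phi(s_1,\dots,s_r)$ be the point reached from $\xi$ by following $F_\vartheta(\cdot,u_i)$ for time $s_i$, in the order $i=1,\dots,r$.
The map $\Phi$ is analytic on its open domain in $\mathbb R^r$.
This domain is connected, because one can shrink $s_r$ to zero, then $s_{r-1}$, and so on, without leaving it.

For small positive $s_i$, apply these inputs and then briefly apply $v$.
The resulting trajectory stays close to $\xi$ and has small cost, so it is also a trajectory of $\vartheta'$.
Hence $(F_\vartheta-F_{\vartheta'})(\Phi(s),v)$ vanishes on an open set of $s$, and therefore identically.
Thus $F_\vartheta(z,v)=F_{\vartheta'}(z,v)$ for all $v\in U$ and all $z$ in the closure of the set that model $\vartheta$ reaches from $\xi$ with piecewise constant inputs.

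The nominal trajectory of $\vartheta$ lies in this closure, as one sees by sampling its continuous input.
It is therefore a trajectory of $\vartheta'$, and the residual of $\vartheta'$ along it is nonnegative.
The limit in \eqref{eq:gap} gives $V_\vartheta(\xi)\ge V_{\vartheta'}(\xi)$.
This proves (S) by contraposition.

(b) Suppose \eqref{eq:trigger} occurs with $\Theta(s_k)=\Theta_k$.
The nominal trajectory of $\hat\theta_k$ from $x(t_k)$ is then a trajectory of $\vartheta_k$ for the positive time $s_k-t_k$.
By Lemma~\ref{lem:cont} it remains one forever.
The residual of $\vartheta_k$ along it is thus nondecreasing.
Its limit is nonpositive by \eqref{eq:gap} and step 1, yet it is positive at time $s_k$.
This is a contradiction, so $\Theta(s_k)\neq\Theta_k$ and no probe occurs.
\end{proof}

Part (b) removes the usual conflict between exploration and exploitation for regular problems.
Either the optimistic model is contradicted immediately, or its nominal trajectory is optimal for the true system too.

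\subsection{Incorporating Disturbances}\label{sec:dist}

For regular problems of the form \eqref{eq:linear} the guarantee does not depend on exact data.
Consider
\begin{equation}\label{eq:dist}
x(t)=x_0+\int_0^tF_\theta(x,u)\,d\tau+w(t),\qquad |w(t)|\le\delta\ \text{ on }[0,T],
\end{equation}
where $w$ is continuous and $w(0)=0$.
This covers any additive disturbance in $\dot x$ of size at most $\delta/T$.
The \emph{tolerant algorithm} uses the tolerance $\delta$ in \eqref{eq:set}, uses the constant budget $b=\beta/(p+1)$, and always sets $t_{k+1}=s_k$.

Fix a compact set $X_0$ of initial states and let $K=\{x:\min_\vartheta V_\vartheta(x)\le1+\max_{X_0\times\Theta}V\}$.
Let $T_b\ge1$ be a time after which all nominal trajectories from $K$ satisfy $\max_\vartheta V_\vartheta(\bar x)\le b/4$.
Such a time exists because, by compactness, $V_{\hat\theta}(\bar x)$ decreases at a uniform rate until it is below any given positive level.

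\begin{theorem}\label{thm:robust}
Let Assumptions~\ref{as:F} and~\ref{as:V} hold for a regular problem of the form \eqref{eq:linear}.
There is an $N$, depending only on the problem and $X_0$, with the following property.
If $0<\beta\le1$, $T\ge T_b$, and $\delta\le(be^{-T})^N$, then for all $x_0\in X_0$, $\theta\in\Theta$, and $w$ as in \eqref{eq:dist}, the tolerant algorithm changes its estimate at most $p$ times on $[0,T]$ and \eqref{eq:main} holds for $t\le T$.
\end{theorem}

\begin{proof}
The true parameter remains consistent on $[0,T]$.
Hence \eqref{eq:main} holds, and $x\in K$, during the first $p+1$ rounds up to time $T$.
It suffices to show that these rounds cannot all end by time $T$, so suppose they do.
Put $\kappa=be^{-T}\le1/e$, and write $y\lesssim z$ if $y\le\kappa^{-C}z$ with $C$ depending only on the problem and $X_0$.
All such constants, as well as $1/b$, $T$, and $e^{CT}$, are $\lesssim1$.
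Define
\[
M_k(t)=\int_{t_k}^t\Delta(x,u)^\top d\tau,\qquad
\mu_k=\delta+\max_{t\in[t_k,t_{k+1}]}\ \max_{v\in\{\hat\theta_k-\theta,\ \vartheta_k-\theta\}}|M_k(t)v| .
\]

We first prove that $1\lesssim\mu_k$ for $0\le k\le p$.
Shift time so that round $k$ occupies $[0,\tau]$.
Let $\bar x$ be the nominal trajectory of $\hat\theta_k$ from $x(0)$, and let $g$ and $\bar R$ be as in Lemma~\ref{lem:cont} and \eqref{eq:gap} with $\vartheta=\vartheta_k$.
All these trajectories lie in a fixed ball.
On $[0,\tau]$,
\[
x(t)=x(0)+\int_0^tF_{\hat\theta_k}(x,\pi_{\hat\theta_k}(x))\,ds+M_k(t)(\hat\theta_k-\theta)+w(t)-w(0),
\]
so Gr\"onwall's inequality gives $|x-\bar x|\lesssim\mu_k$.
Since $g=\Delta(\bar x,\bar u)^\top(\hat\theta_k-\vartheta_k)$ and $|M_k(t)(\hat\theta_k-\vartheta_k)|\le2\mu_k$, Lipschitz continuity yields
\[
\max_{s\le\tau}\Big|\int_0^sg\Big|\lesssim\mu_k,\qquad |R_{\vartheta_k}(0,\tau)-\bar R(\tau)|\lesssim\mu_k .
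\]
By \eqref{eq:trigger}, $R_{\vartheta_k}(0,\tau)\ge b/2$.
If $\bar R(\tau)<3b/8$, then $b/8\lesssim\mu_k$ and the claim follows.
Otherwise $\tau\ge b/C$, because $\bar R$ has a bounded derivative.
Lemma~\ref{lem:cont}, applied on an interval of length $\min\{\tau,1/C\}$, then gives $|g|\lesssim\mu_k$ on $[0,T]$.
Now
\[
\tfrac{d}{dt}\bar R=A_{\vartheta_k}(\bar x,\bar u)-\nabla_xV_{\vartheta_k}(\bar x)^\top g\ge-C|g|,
\]
while \eqref{eq:gap} and step 1 give $\bar R(T)\le V_{\vartheta_k}(\bar x(T))\le b/4$.
Hence $b/8\le\bar R(\tau)-\bar R(T)\lesssim\mu_k$, which proves the claim.

Return to the original time variable.
We have $\mu_k\ge\kappa^{C_1}$ for a constant $C_1$, and $\delta\le\kappa^{C_1}/2$ if $N\ge C_1+1$.
So there are $v_k\in\{\hat\theta_k-\theta,\vartheta_k-\theta\}$, a time $t\in[t_k,t_{k+1}]$, and a unit vector $e_k$ such that the linear form $\varphi_k(v)=e_k^\top M_k(t)v$ satisfies $\varphi_k(v_k)\ge\kappa^{C_1}/2$.
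For $j>k$ both $\theta$ and $\theta+v_j$ lie in $\Theta(t_{k+1})$.
Using \eqref{eq:set} for both at the times $t_k$ and $t$ gives $|\varphi_k(v_j)|\le4\delta$.

The matrix $[\varphi_k(v_j)]_{k,j=0}^p$ has entries bounded by $CT$.
Its determinant is zero, since $v_0,\dots,v_p\in\mathbb R^p$.
Every term of the determinant other than the diagonal product contains an entry with $j>k$.
Therefore
\[
(\kappa^{C_1}/2)^{p+1}\le4\delta\,(p+1)!\,(CT)^p ,
\]
that is, $1\lesssim\delta$.
This contradicts $\delta\le\kappa^N$ for large $N$.
\end{proof}

If the nominal trajectories from $K$ converge at a uniform exponential rate, one can take $T=T_b=O(\log(1/b))$.
The admissible disturbance is then a power of $b$.
Equivalently, the cost up to time $T$ plus the remaining cost-to-go exceeds the optimum by $O(\delta^\alpha)$ for some $\alpha>0$.

\section{Examples}\label{sec:examples}

\paragraph{Overview.}
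The first example separates Theorem~\ref{thm:analytic} from the earlier learning laws.
The other two show that infinite differentiability is not enough in the state or in the parameter.
In all three, $x_d=0$.

\paragraph{Earlier laws can be far from optimal.}
Let
\[
\dot x_1=-x_1+\theta x_2,\quad \dot x_2=-x_2+u,\quad \ell=|x|^2+u^2,\quad \Theta=[-L,L],\quad x_0=(1,0).
\]
The policy for the initial estimate $\hat\theta=0$ is $u=-(\sqrt2-1)x_2$.
It keeps $x_2=0$, so the regressor and the prediction error vanish.
The direct and composite laws of \citet{LS22} and the update of \citet{KKK18} never move the estimate, and all have $J=1/2$.
For $\theta=L$, take $a=\sqrt L$ and
\[
x_1=(1+(a-1)t)e^{-at},\qquad x_2=(\dot x_1+x_1)/L,\qquad u=\dot x_2+x_2 .
\]
This trajectory starts at $x_0$ and costs $O(1/a+a^3/L^2)=O(L^{-1/2})$.
Those laws therefore exceed the optimum by a factor of at least $c\sqrt L$.
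The problem is regular, so our algorithm attains a factor $1+\varepsilon$ without probing.

\paragraph{Smoothness in the state does not give near-optimality.}
Let $\psi\ge0$ be a nonzero $C^\infty$ function supported in $[1,2]$, and let
\[
\dot s=-s,\quad \dot y=-y+u+\theta\psi(s),\quad \ell=s^2+y^2+u^2,\quad\Theta=[-1,1].
\]
Put $P=\sqrt2-1$.
Let $r_1,r_2$ vanish for $s\le1$ and solve $sr_1'=P\psi-\sqrt2\,r_1$ and $sr_2'=2r_1\psi-r_1^2$ for $s\ge1$.
Direct substitution shows that
\[
V_\theta=\tfrac12s^2+Py^2+2\theta r_1(s)y+\theta^2r_2(s)\quad\text{gives}\quad A_\theta=(u+Py+\theta r_1(s))^2 .
\]
The closed loop with $\pi_\theta=-Py-\theta r_1$ converges, so $V_\theta$ equals its cost and $V_\theta\ge s^2/2$.
For bounded $s$ it grows quadratically in $y$.
Assumptions~\ref{as:F}--\ref{as:unique} thus hold.
At $\xi=(3,1)$ we have $r_1(3)>0$, so $V_{-1}(\xi)<V_1(\xi)$ and the two optimal actions differ.
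All models coincide near $\xi$, so (S) fails.
By the proof of Theorem~\ref{thm:nec}, the worst-case regret from $\xi$ is bounded away from zero over all causal controllers.

\paragraph{Smoothness in the parameter does not give convergence.}
We construct a $C^\infty$ system that satisfies Assumption~\ref{as:V} and that no causal controller regulates for all $\theta$.
Let $x\in\mathbb R^3$, $U=\{u\in\mathbb R^3:|u|\le1\}$, $\ell=|x|^2$, and $\Theta=\{1\}\times[-1,1]^2$.
Write $r=|x|$ and $\omega=x/r$, and let $\alpha\in[0,\pi]$ be the angle between $x$ and $\theta$.

Let $\phi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$.
For $0<\varepsilon<1/8$ set $\Psi(t)=\int_t^\infty\phi$, $\chi(r)=1-\phi(r/2)$, $a(r)=\varepsilon r^{-3}$, and, for $r>1/2$,
\[
H(r,\alpha)=\alpha+a\Psi\big(\tfrac\alpha a\big)-a\Psi\big(\tfrac{\pi-\alpha}a\big),\qquad
H_\alpha=1-\phi\big(\tfrac\alpha a\big)-\phi\big(\tfrac{\pi-\alpha}a\big)\in[0,1].
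\]
Subscripts on $H$ denote partial derivatives.
The function $H$ is positive and independent of $\alpha$ near $0$ and $\pi$, so it is smooth in $(x,\theta)$.
Since $0\le\Psi(t)+t\phi(t)\le1$ for $t\ge0$, we have $|H_r|\le|a'|<1$ for $r\ge1$.
Hence $V_\theta=r^2/2+\chi H$ is smooth and $\partial_rV_\theta=r+\chi'H+\chi H_r>0$ for $r>0$.
Define the system by
\[
\dot r=\frac{r^2(2\chi^2H_\alpha-1)}{\partial_rV_\theta},\qquad \dot\omega=2r^2\chi\,(I-\omega\omega^\top)u .
\]
It reduces to $\dot x=-x$ for $r\le1$ and is smooth everywhere.
If $\eta$ is the unit gradient of $\alpha$ on the sphere, then $A_\theta=2r^2\chi^2H_\alpha(1+\eta^\top u)\ge0$.
The smooth policy
\[
\pi_\theta=-\big(1-\phi(r)\big)\big(1-\phi(2\alpha/a)\big)\big(1-\phi(2(\pi-\alpha)/a)\big)\,\eta
\]
equals $-\eta$ wherever $\chi H_\alpha\ne0$.
Assumption~\ref{as:V} therefore holds.

Suppose a causal controller achieves $x\to0$ for every $\theta$ from some $x_0$ with $|x_0|=2$.
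Let $T_\theta$ be the first time at which $\omega$ is within angle $a(r)$ of $\pm\theta$.
Before that time the dynamics are $\dot r=r$ and $\dot\omega=2r^2(I-\omega\omega^\top)u$, independently of $\theta$.
In particular $T_\theta<\infty$, and by causality the runs for $\theta$ and $\theta'$ agree until $\min\{T_\theta,T_{\theta'}\}$.
So there is a single curve $\omega(t)$, with $r=2e^t$, that passes within angle $a(r)$ of $\pm\theta$ for every $\theta\in\Theta$.

During $[j,j+1]$ this curve has length at most $L_j=8e^{2j+2}$, and $a(r)\le a_j=\varepsilon e^{-3j}$.
The directions it approaches in that interval, together with their antipodes, lie in at most $2(1+L_j/a_j)$ spherical caps of radius $2a_j$.
All these caps have total area at most $\sum_{j\ge0}8\pi(a_j^2+L_ja_j)=O(\varepsilon)$.
The directions of $\Theta$ cover one sixth of the sphere, which is a contradiction for small $\varepsilon$.

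\section{Discussion}

Under Assumptions~\ref{as:F} and~\ref{as:V}, a family of optimal policies can be combined with online learning so that the state converges, even when the parameter enters nonlinearly.
Under condition (S), which holds for all dynamics analytic in the state, the cost of not knowing the parameter can be made arbitrarily small.
With Assumption~\ref{as:unique} this condition is exact.
The comparison is with the optimal cost of the true system, not with a minimax cost over $\Theta$.

Several questions remain.
When (S) fails we prove that the best achievable regret is positive from some state, under Assumption~\ref{as:unique}, but we do not determine its value.
The exponent $N$ in Theorem~\ref{thm:robust} comes from a chain condition and is neither explicit nor claimed to be optimal.
Disturbances over an infinite horizon, nonsmooth value functions, and efficient implementations of steps 1 and 2 are not treated here.

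\section*{Appendix}

\begin{lemma}[Barbalat]
A uniformly continuous, integrable function on $[0,\infty)$ tends to zero.
\end{lemma}

\begin{lemma}[\citealp{F67}]
Let $\mathcal B\subset\mathbb R^k$ be a closed ball.
The ring of germs along $\mathcal B$ of functions analytic near $\mathcal B$ is Noetherian.
In particular, for any sequence $h_0,h_1,\dots$ of such functions there is an $N$ such that every $h_j$ is, near $\mathcal B$, a combination of $h_0,\dots,h_N$ with analytic coefficients.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:cont}.}
We first show that $(\bar x,\bar u)$ is an analytic function of $(z,\hat\theta)$, where $z$ solves a jointly analytic equation $\dot z=G(z,\hat\theta)$.
Under (R1), take $z=\bar x$.

Under (R2), fix a time $t_1$.
Let $Z(t,y)$ be the cost of applying the open-loop input $\bar u$ to model $\hat\theta$ on $[t,t_1]$ from the state $y$, plus $V_{\hat\theta}$ at the endpoint.
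Differentiating the flow with respect to its initial state shows that $Z$ is differentiable in $y$ near $\bar x(t)$, and that $\lambda(t)=\nabla_yZ(t,\bar x(t))$ solves the adjoint equation
\[
\dot\lambda=-\nabla q(\bar x)-\big(\partial_xF_{\hat\theta}(\bar x,\bar u)\big)^\top\lambda .
\]
By \eqref{eq:hjb}, $Z(t,y)\ge V_{\hat\theta}(y)$ with equality at $y=\bar x(t)$.
Hence $\lambda(t)=\nabla_xV_{\hat\theta}(\bar x(t))$, independently of $t_1$.
Minimizing over $u$ in \eqref{eq:hjb} gives $\bar u=-\frac12Q^{-1}B_{\hat\theta}(\bar x)^\top\lambda$, so we may take $z=(\bar x,\lambda)$.

In both cases $(z,\hat\theta,\vartheta)$ stays in a compact set that depends only on $K$, and $g=h(z,\hat\theta,\vartheta)$ with $h$ analytic.
The rest is a Bautin ideal argument \citep[cf.][]{FY97}.
Let $D$ denote differentiation along $G$.
Cover the compact set by finitely many closed balls within the domain of analyticity, and apply Frisch's theorem on each to the components of $h,Dh,D^2h,\dots$
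This gives $d\ge1$ and $C$ such that $|D^dh|\le C\sum_{i<d}|D^ih|$ on the compact set.
Consequently $Y=(g,\dot g,\dots,g^{(d-1)})$ satisfies $|\dot Y|\le C|Y|$, and so $|g(t)|\le e^{Ct}|Y(0)|$.

For $0\le s\le\tau\le1$, Taylor's formula gives
\[
\Big|\int_0^sg-\sum_{i<d}g^{(i)}(0)\frac{s^{i+1}}{(i+1)!}\Big|\le C\tau^{d+1}|Y(0)| .
\]
Rescaling $[0,\tau]$ to $[0,1]$ and using the equivalence of norms on polynomials of degree at most $d$, the polynomial has maximum norm at least $c\,\tau^d|Y(0)|$ on $[0,\tau]$.
For $\tau$ below a fixed constant it follows that $|Y(0)|\le C\tau^{-d}\max_{s\le\tau}|\int_0^sg|$, which proves the lemma.\hfill$\square$

\end{document}
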